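# Parallel Learning at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multitasking Hebbian network retrieves several diluted patterns at once. In the accepted picture of its hierarchical regime, the $k$-th pattern has overlap $(1-d)d^{k-1}$, where $d$ is the fraction of blank entries. We determine what becomes of this law when the patterns are learned from noisy examples. We study the ground states of the supervised network, with blanks preserved by the examples. The numbers of neurons, archetypes and examples diverge, at vanishing load and fixed data-set entropy $\rho>0$.

Learning is all or nothing. For $\rho\ge\sqrt{2/(3d)}-1$ no archetype has a macroscopic overlap, and below this value infinitely many do. In the whole learning phase the ground state is marginally stable, and its overlaps exceed the storage law by a factor exponential in $k$. For small $d$ we prove an exact law $m_k\sim C\lambda^k$, with $\lambda>d$ a root of an explicit equation. Near the threshold, and in the learning phase for $d\ge1/2$, we prove that the overlaps decay exponentially faster than $d^{k/3}$.

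## 1 Introduction

A learning system is rarely exposed to one object at a time, yet the Hopfield model [1,2] spends all its neurons on a single pattern. The multitasking network of Agliari, Barra, Galluzzi, Guerra and Moauro [3] removes this limitation by letting a fraction $d$ of each pattern be blank. The first pattern aligns the neurons on its support, the second aligns those left free, and so on. The resulting Mattis magnetizations are
$$m_k=(1-d)\,d^{k-1}.\tag{1.1}$$
This profile is the reference for later work on fast noise [4] and on multi-state neurons [5].

Hebb's rule can also learn, by acting on corrupted examples of unknown archetypes [6,7,8]. Agliari, Alessandrelli, Barra and Ricci-Tersenghi [9] joined the two lines of research. They derived self-consistency equations and solved them numerically for a few archetypes. They then inserted (1.1) into these equations to estimate how many examples each archetype requires. This leaves two questions about parallel learning open. How many archetypes does a given amount of data allow the network to retrieve together? With what amplitudes?

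We address both for the ground states of the supervised network at low load, with many archetypes and a fixed data-set entropy $\rho>0$, and we assume no ansatz. The number of retrieved archetypes jumps from zero to infinity at an explicit threshold (Theorem 1). Our main result is that, everywhere in the learning phase, the exponent in (1.1) is wrong and the network sits exactly on the boundary of linear stability (Theorem 2). Noise in the data amplifies the weak signals. Theorems 3 and 4 give the true exponent at mild dilution and an upper bound on it near the threshold.

The mechanism is the following. An archetype learned from noisy data leaves some neurons of its support with a nearly vanishing field. These neurons respond to all the weaker archetypes. Their response accumulates along the hierarchy, until it cancels the restoring force on a new magnetization.

Several ingredients come from earlier work.

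- Amit, Gutfreund and Sompolinsky [2] identified the fourth moment of the pattern entries, and their density at zero, as the quantities deciding the stability of a single retrieved pattern.
- The reduction of a low-load model to a variational problem is standard [10].
- The phase without retrieval behaves like the Hopfield model with Gaussian patterns, which is solved at all loads in [11].
- Our variational problem asks for the extremizers of an upper Khintchine inequality. We use Haagerup's Fourier representation [12], as Havrilla and Tkocz [13] did for the lower inequality with an atom at zero.
- The iteration over scales is modelled on De Giorgi's oscillation lemma [14].

Marginal stability is familiar in glasses [15]. Here it appears at zero load. To our knowledge, neither it nor the anomalous exponent has been noticed in multitasking networks.

Section 2 introduces the model and its variational description, Section 3 states the results, and Section 4 lists what remains open. The proofs are in the Appendices.

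## 2 Parallel learning in multitasking Hebbian networks

### 2.1 The data-set and the cost function

Throughout, $0<d<1$ and $p=1-d$.

**Definition 1.** The archetypes $\xi^\mu\in\{-1,0,1\}^N$, $\mu=1,\dots,K$, have independent entries, equal to $0$ with probability $d$ and to $\pm1$ with probability $p/2$ each. Each archetype generates $M$ examples. Independently for all indices, $\eta_i^{\mu,a}=\pm\xi_i^\mu$ with probability $(1\pm r)/2$. The *data-set entropy* is $\rho=(1-r^2)/(Mr^2)$.

**Definition 2.** Put $\varsigma=\sqrt{p(1+\rho)}$ and $X_i^\mu=(\varsigma Mr)^{-1}\sum_a\eta_i^{\mu,a}$, a variable of unit variance. The supervised cost function of [9] is
$$\mathcal H(\sigma)=-\frac N2\sum_{\mu=1}^Kn_\mu^2,\qquad n_\mu=\frac1N\sum_iX_i^\mu\sigma_i,\qquad\sigma\in\{-1,1\}^N.$$
Its minimizers are the *ground states*. The Mattis magnetizations are $m_\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$, and the local fields are $h_i=\sum_\mu n_\mu X_i^\mu$.

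We work in the limit
$$N,K,M\to\infty,\qquad K/N\to0,\qquad d\text{ and }\rho>0\text{ fixed}.\tag{2.1}$$
Thus $r\to0$, with $Mr^2\to1/\rho$.

### 2.2 From the network to a variational problem

As observed in [9], the variables $X_i^\mu$ converge in law to
$$Y=\frac{\xi\,(1+\sqrt\rho\,Z)}{\varsigma},\qquad\phi(t):=\mathbb E\cos(tY)=d+p\cos(t/\varsigma)\,e^{-\rho t^2/2\varsigma^2}.$$
Here $\xi$ is an archetype entry and $Z$ is an independent standard Gaussian. Let $(\xi_k,Y_k)$ be independent copies of $(\xi,Y)$, and let $G$ be a further independent standard Gaussian.

**Definition 3.** A *state* is a pair $(u,\tau)$, with $u_1\ge u_2\ge\dots\ge0$ square summable and $\tau\ge0$. Its field, value and magnetizations are
$$S=\sum_ku_kY_k+\sqrt\tau\,G,\qquad\Psi(u,\tau)=2\,\mathbb E|S|-|u|^2-\tau,\qquad\bar m_k=\mathbb E[\xi_k\operatorname{sgn}S].$$
An *equilibrium* is a state maximizing $\Psi$. We denote the maximum by $\Psi^*$.

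The Gaussian term collects the archetypes whose individual amplitudes vanish in the limit.

**Proposition 1.** *Equilibria exist. Associate with a ground state the decreasing rearrangement of $(|m_\mu|)$ and the empirical law of $(h_i)$. In the limit (2.1), the distance of this pair from the set*
$$\big\{\big((\bar m_k)_{k\ge1},\operatorname{law}(S)\big):(u,\tau)\text{ is an equilibrium}\big\}$$
*tends to zero in probability, uniformly over ground states. The distance is any metric for coordinatewise convergence of sequences and weak convergence of laws.*

The proof is in Appendix A. All statements about large $k$ below refer to the sequence $\bar m_k$, so the limit (2.1) is taken first.

## 3 Parallel learning: the picture at zero temperature

### 3.1 The threshold for learning

**Theorem 1.** *Let $\rho>0$ and $\rho_*(d)=\sqrt{2/(3d)}-1$.*

*(a) If $\rho\ge\rho_*(d)$, the only equilibrium is $u=0$, $\tau=2/\pi$. Hence, in the ground states, $\max_\mu|m_\mu|\to0$ in probability.*

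*(b) If $\rho<\rho_*(d)$, every equilibrium has $\tau=0$, and $u_k>0$ and $\bar m_k>0$ for all $k$.*

We call $0<\rho<\rho_*(d)$ the *learning phase*. Since $\mathbb EY^4=\big(3-2(1+\rho)^{-2}\big)/p$, it is the region where $\mathbb EY^4<3$.

**Remark 1.** In terms of examples, the condition reads $M>(1-r^2)/(r^2\rho_*(d))$, with $d<2/3$. The number of examples per archetype needed to retrieve one archetype therefore suffices for any number of them.

### 3.2 Marginal stability and the anomalous hierarchy

Suppose that $S$ has a bounded continuous density $f$. Adding a new archetype with a small amplitude $x$ changes $\Psi$ by $(2f(0)-1)x^2+o(x^2)$. Stability thus requires $2f(0)\le1$.

**Theorem 2.** *At every point of the learning phase there is $\lambda_-=\lambda_-(d,\rho)>d$ such that every equilibrium satisfies*
$$\liminf_{k\to\infty}\bar m_k^{1/k}\ge\lambda_-.$$
*Moreover, $S$ has a bounded continuous density $f$, and*
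$$2f(0)=1,\qquad\lim_{k\to\infty}\frac{\bar m_k}{u_k}=\sqrt{\frac{p}{1+\rho}}.$$

**Remark 2.** The equilibrium of Theorem 1(a) also has $2f(0)=1$. The limiting density of local fields at zero is therefore $1/2$ for all $0<d<1$ and $\rho>0$.

### 3.3 The decay of the amplitudes

Define
$$\chi(\rho)=\frac{(1+\rho)\sqrt{2/(\pi\rho)}\;e^{-1/2\rho}}{\operatorname{erf}(1/\sqrt{2\rho})+\sqrt{2\rho/\pi}\;e^{-1/2\rho}}.$$
We have $0<\chi<1$, because $\operatorname{erf}(x)>2xe^{-x^2}/\sqrt\pi$ for $x>0$.

**Theorem 3.** *For every $\rho>0$ there is $d_0(\rho)>0$ with the following property. If $0<d<d_0(\rho)$, every equilibrium satisfies $\bar m_k\sim C\lambda^k$ for some $C>0$ and*
$$\lambda=\frac{d}{1-(1-d)\chi(\rho)}+O_\rho(d^3).$$
*The ratio $\lambda$ solves*
$$\int_0^\infty\Big(\phi(t)+\frac{\phi'(t)}t\Big)\prod_{j\ge1}\frac{\phi(\lambda^jt)\,\phi(\lambda^{-j}t)}{d}\,dt=0.\tag{3.1}$$

**Remark 3.** At $\rho=0.4$, one of the values used in [9], $\lambda/d$ tends to about $1.96$ as $d\to0$. On the other hand, $\chi$ vanishes faster than any power of $\rho$ as $\rho\to0$. This limiting correction is therefore invisible in a big-data expansion.

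**Theorem 4.** *Suppose that $(d,\rho)$ is in the learning phase and that $\phi>0$ on $\mathbb R$. The latter holds if $d\ge1/2$, and for any $d$ if $\rho$ is close enough to $\rho_*(d)$. Then there is $\lambda_+(d,\rho)<d^{1/3}$ such that every equilibrium satisfies $\limsup_k\bar m_k^{1/k}\le\lambda_+$.*

## 4 Conclusions

In the limit (2.1), the supervised multitasking network retrieves either no archetype or infinitely many. In the second case its ground state is marginally stable, and the overlaps decay more slowly than the storage law (1.1) predicts.

The lower bound on the overlaps holds in the whole learning phase. We have proved that a limiting ratio exists only at mild dilution, and exponential upper bounds only in the regions of Theorems 3 and 4. The unsupervised protocol, finite $M$, positive temperature and examples with moving blanks are not treated here.

## Appendix A. Proof of Proposition 1

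Take a norm-bounded sequence of finite vectors $u^N$, and make their entries nonnegative and decreasing. Along a subsequence, $u^N\to u$ coordinatewise and $|u^N|^2\to|u|^2+\tau$. Since $u^N_k\le C/\sqrt k$, Lindeberg's theorem shows that $S_N=u^N\cdot Y$ converges in law to $S$, jointly with each $\xi_k$. Second moments are bounded, so $\Psi(u^N,0)\to\Psi(u,\tau)$.

Every state is a limit of this kind, and $\Psi<0$ when $|u|^2+\tau>4$. Hence $\Psi^*$ is attained and equals $\lim_K\max_{u\in\mathbb R^K}\Psi(u,0)$. Every equilibrium satisfies
$$\mathbb P(S=0)=0.\tag{A.1}$$
Otherwise, adding a new coefficient $x>0$ would gain at least $2x\,\mathbb P(S=0)\,\mathbb E|Y|$ and cost only $x^2$.

We use the symmetrization and contraction inequalities [16, Lemma 6.3 and Theorem 4.12]. For i.i.d. vectors $V_i$ and a 1-Lipschitz function $F$, they give
$$\mathbb E\sup_{|a|\le R}\Big|\frac1N\sum_iF(a\cdot V_i)-\mathbb EF(a\cdot V_1)\Big|\le4R\sqrt{\mathbb E|V_1|^2/N}.$$
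Take $V_i=(X_i^\mu,\xi_i^\mu)_{\mu\le K}$. By the central limit theorem, each $X_1^\mu$ can be coupled to a $Y_\mu$ with the same archetype entry, so that $\|X_1^\mu-Y_\mu\|_2\to0$. These errors are centred and independent over $\mu$. Therefore
$$\sup_{|u|,|v|\le2}\Big|\frac1N\sum_iF(u\cdot X_i+v\cdot\xi_i)-\mathbb EF(u\cdot Y+v\cdot\xi)\Big|\to0\tag{A.2}$$
in probability. It suffices to work on subsequences where (A.2) holds almost surely, for $F=|\cdot|$ and for a countable convergence-determining family.

We have
$$\max_\sigma|n(\sigma)|^2=\max_u\Big(\frac2N\sum_i|u\cdot X_i|-|u|^2\Big).$$
For a ground state $\sigma$, the right side is attained at $u^N=n(\sigma)$, and $\sigma_ih_i=|h_i|$ for all $i$. By (A.2), $|u^N|\le2$ eventually and $\Psi(u^N,0)\to\Psi^*$. So each limit point of $u^N$ is an equilibrium, and the empirical law of the fields converges to the law of its $S$.

For $0<\varepsilon<1$, uniformly in $\mu$,
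$$\pm\varepsilon m_\mu\le\frac1N\sum_i\big(|h_i\pm\varepsilon\xi_i^\mu|-|h_i|\big)\le\pm\varepsilon\,\mathbb E[\xi_\mu\operatorname{sgn}S_N]+2\varepsilon\,\mathbb P(|S_N|\le\varepsilon)+o(1).$$
With (A.1), this gives $\max_\mu|m_\mu-\mathbb E[\xi_\mu\operatorname{sgn}S_N]|\to0$.

Finally, $\mathbb E[\xi\,|\,Y]=\tanh(\varsigma Y/\rho)$ is odd and increasing. Exchanging $Y_\mu$ with $Y_\nu$ shows that the numbers $|\mathbb E[\xi_\mu\operatorname{sgn}S_N]|$ are ordered like the $|u^N_\mu|$. By (A.1), the $k$-th largest converges to $\bar m_k$. ∎

## Appendix B. Two lemmas on optimal fields

In Appendices B, C, D and F, positive constants $c,C$ depend only on $(d,\rho)$ unless stated otherwise. Call $W=\sum_jv_jY_j+\sqrt\tau G$ *admissible* if $v\in\ell^2$ and $\tau\ge0$. Write $\phi_W$ for its characteristic function, so that
$$\mathbb E|W|=\frac2\pi\int_0^\infty\frac{1-\phi_W(t)}{t^2}\,dt.\tag{B.1}$$
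Put $\kappa=1/p$. Then $\mathbb Ee^{zY}\le e^{\kappa z^2/2}$. If $W$ is admissible with variance $s^2$, and $L>2\kappa s^2$, Gaussian linearization of the square gives
$$\mathbb Ee^{(x+W)^2/L}\le(1-2\kappa s^2/L)^{-1/2}\,e^{x^2/(L-2\kappa s^2)}.\tag{B.2}$$

Fix $A\ge128\kappa$ and put $w(x)=e^{x^2/A}$.

**Definition 4.** A *normalized pair* $(g,T)$ consists of an admissible $T$ of variance one and an even continuous function $g$ of at most quadratic growth, such that:

- $g''\le w$ in the sense of distributions;
- $\mathbb Eg(W)\ge0$ for every admissible $W$;
- $\mathbb Eg(T)=0$.

Let $q$ be the even function with $q(0)=0$ and $q''=w$. Then $\theta=g(0)+q-g$ is even and convex, and $\theta(0)=0$. For a complex measure $\nu$, write $\hat\nu$ for its Fourier transform and put $\|\nu\|=\int e^{x^2/8\kappa}\,d|\nu|$.

**Lemma 1.** *There are $C$ and $R$, independent of $A$, such that every normalized pair satisfies*
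$$|g(x)|+\theta(x)\le Ce^{x^2/32\kappa},\qquad\theta''([-R,R])\ge\frac1{2R},\qquad\Big|\int g\,d\nu\Big|\le C\big(\|\nu\|\sup|\hat\nu|\big)^{1/2}.$$

*Proof.* From $\mathbb Eg(2T)\ge\mathbb Eg(T)$ and $\theta(2x)\ge2\theta(x)$ we get $\mathbb E\theta(T)\le\mathbb Eq(2T)\le C$. Since $W=0$ is admissible,
$$0\le g(0)=\mathbb E\theta(T)-\mathbb Eq(T)\le C.$$
Taking $W=\sqrt{32\kappa}\,G$ gives $\theta(x)\,\mathbb P(|W|\ge|x|)\le\mathbb E\theta(W)\le g(0)+\mathbb Eq(W)\le C$. This proves the first bound.

Next, $\mathbb E\theta(T)\ge\mathbb Eq(T)\ge1/2$. By the first bound and (B.2), $\mathbb E[\theta(T);|T|>R]\le1/4$ for a large $R$. Hence $\theta(R)\ge1/4$, and convexity gives the second bound.

For the third, let $\zeta$ be a smooth cutoff, equal to one on $[-X,X]$ and to zero outside $[-X-1,X+1]$. Convexity gives $|\theta'(x)|\le\theta(|x|+1)$. So the $L^1$ norm of $g\zeta$ and the total variation of $(g\zeta)''$ are at most $Ce^{X^2/16\kappa}$. The same then holds for the $L^1$ norm of $\widehat{g\zeta}$. Thus
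$$\Big|\int g\,d\nu\Big|\le Ce^{X^2/16\kappa}\sup|\hat\nu|+Ce^{-X^2/16\kappa}\|\nu\|,$$
and we optimize over $X\ge0$. ∎

The next lemma says that a field made of many small terms can be optimal only if $g$ is exponentially flat. The idea is to write its law, up to an exponentially small error, as a positive mixture of admissible laws. Fix $t_0\in(0,1)$ such that $\log\phi$ is analytic in a neighbourhood of the disc $|t|\le2t_0$.

**Lemma 2.** *Assume $\mathbb EY^4<3$. For every $c_0>0$ there are $\varepsilon>0$ and $n_0$ with the following property. Let $n\ge n_0$ be a multiple of $8$, and let $(g,T)$ be a normalized pair in which all the coefficients of $T$ satisfy $v_j^2\le1/n$. Let $P$ be even, analytic and bounded by $e^{\varepsilon n}$ on the disc $|t|\le t_0\sqrt n$. Let $\mu$ be a measure such that $\|\mu\|\le e^{\varepsilon n}$ and*
$$\sup_{t\in\mathbb R}\big|\hat\mu(t)-P(t)\phi_T(t)\mathbf 1_{|t|\le t_0\sqrt n}\big|\le e^{-c_0n}.$$
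*Then $|\int g\,d\mu|\le e^{-\varepsilon n}$.*

*Proof.* Put $U=\frac2{\sqrt n}\sum_{i\le n/8}Y_i$ and $W_j=U+\sqrt{j/n}\,G$. In the variable $y=t^2/2n$,
$$\phi_{W_j}=\phi_U\,e^{-jy},\qquad\phi_T=\phi_U\,e^{nF(y)},$$
where $F$ is analytic and bounded by $C$ for $|y|\le t_0^2/2$.

We have $\log\phi(t)=-t^2/2-\gamma t^4+O(t^6)$, with $\gamma=(3-\mathbb EY^4)/24>0$. Hence
$$F(0)=0,\qquad F'(0)=-\tfrac12,\qquad F''(0)=8\gamma\Big(2-n\sum_jv_j^4\Big)\ge8\gamma.$$
So there are constants $\delta$ and $C_1$ such that, for $|a|,|b|\le\delta$,
$$\operatorname{Re}F''(a+ib)\ge c,\qquad\operatorname{Re}F(a+ib)\le-\tfrac a2+C_1a^2-cb^2.\tag{B.3}$$
Also, $|\phi(t)|\le e^{-c\min(t^2,1)}$ on $\mathbb R$, which gives $|\phi_T(t)|\le e^{-c\min(t^2,n)}$.

*Step 1: expansion in the laws of the $W_j$.* Suppose that $|P|\le L$ on the disc. Put $\Phi(y)=P(\sqrt{2ny})\,e^{nF(y)}$ and
$$\alpha_j(P)=\frac1{2\pi i}\int_{-i\delta}^{i\delta}\Phi(z)e^{jz}\,dz,\qquad J_h=\{j\in\mathbb Z:|j-n/2|\le hn\}.$$
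By (B.3), $|\alpha_j(P)|\le L$. We claim that, for each small $h>0$,
$$\sup_{t\in\mathbb R}\Big|\sum_{j\in J_h}\alpha_j(P)\phi_{W_j}(t)-P(t)\phi_T(t)\mathbf 1_{|t|\le t_0\sqrt n}\Big|\le C_h\,nL\,e^{-c_hn}.\tag{B.4}$$
Let $a=h/2C_1$. For $y\ge a/2$, both terms obey the bound separately. For $0<y<a/2$, write $J_h=\{j_-,\dots,j_+-1\}$. Then
$$\sum_{j\in J_h}\alpha_j(P)e^{-jy}=\frac1{2\pi i}\int_{-i\delta}^{i\delta}\Phi(z)\,\frac{e^{j_+(z-y)}-e^{j_-(z-y)}}{e^{z-y}-1}\,dz.$$
Move the contour to $\operatorname{Re}z=-a$ for the term with $j_+$, and to $\operatorname{Re}z=a$ for the term with $j_-$. In both cases join it to $\pm i\delta$ by horizontal segments. The second move crosses the pole at $y$, which contributes $\Phi(y)$.

By (B.3), the vertical parts contribute at most $C_hLe^{-nh^2/4C_1}$, and the horizontal parts at most $CLe^{-c\delta^2n}$. Multiplying by $\phi_U$ proves (B.4).

*Step 2: positive weights for $P=1$.* For $j\in J_h$, let $z_j$ be the real solution of $F'(z_j)=-j/n$. By (B.3),
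$$|z_j|\le Ch,\qquad nF(z_j)+jz_j\ge-Ch^2n.$$
Move the contour defining $\alpha_j(1)$ to $\operatorname{Re}z=z_j$. The horizontal parts are $O(e^{n(Ch^2-c\delta^2)})$. Laplace's method evaluates the vertical part as
$$(1+o(1))\,\big(2\pi nF''(z_j)\big)^{-1/2}\,e^{nF(z_j)+jz_j}.$$
The error is uniform in $j$ and $T$, because $F$ is uniformly bounded and analytic and $\operatorname{Re}F''\ge c$. So there is $h_0>0$ such that, for $h\le h_0$ and large $n$,
$$\alpha_j(1)\ge c\,n^{-1/2}e^{-Ch^2n}\qquad(j\in J_h).\tag{B.5}$$

*Step 3: conclusion.* Apply Lemma 1 to
$$\nu=\sum_{j\in J_{h_0}}\alpha_j(1)\operatorname{law}(W_j)-\operatorname{law}(T).$$
By (B.2), $\|\nu\|\le Cn$. Since $\mathbb Eg(T)=0$, (B.4) gives
$$\sum_{j\in J_{h_0}}\alpha_j(1)\,\mathbb Eg(W_j)\le e^{-cn}.$$
Every term is nonnegative. By (B.5), there are $h_1,c_1>0$ such that $0\le\mathbb Eg(W_j)\le e^{-c_1n}$ for all $j\in J_{h_1}$.

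Now apply Lemma 1 to $\mu-\sum_{j\in J_{h_1}}\alpha_j(P)\operatorname{law}(W_j)$, with $L=e^{\varepsilon n}$. We obtain
$$\Big|\int g\,d\mu\Big|\le nLe^{-c_1n}+C(nL)^{1/2}\big(nLe^{-cn}+e^{-c_0n}\big)^{1/2}.$$
This is at most $e^{-\varepsilon n}$ for small $\varepsilon$ and large $n$. ∎

## Appendix C. Proof of Theorem 1

**(a)** We first show that $\phi(t)>e^{-t^2/2}$ for $t\ne0$. Put $\nu=1/(1+\rho)$ and $t^2=2py$. The inequality becomes
$$1-\cos(\sqrt{2\nu y})\,e^{-(1-\nu)y}<\frac{1-e^{-py}}p.$$
The right side decreases with $p$, so we may take $d=2\nu^2/3$. We must then show that
$$de^y+p\cos(\sqrt{2\nu y})\,e^{\nu y}-e^{dy}>0.\tag{C.1}$$

Write $\cos(\sqrt{2z})\,e^z=\sum_nc_nz^n/n!$. The first coefficients are
$$c_0,\dots,c_5=1,\ 0,\ -\tfrac23,\ -\tfrac{16}{15},\ -\tfrac{44}{35},\ -\tfrac{1216}{945}.$$
The identity $\mathbb E[\cosh(tZ)\cos Z]=e^{(t^2-1)/2}\cos t$ gives $c_n=\sqrt e\;\mathbb E[Z^{2n}\cos Z]/\mathbb EZ^{2n}$, so $|c_n|\le\sqrt e$. Together, these facts give
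$$|c_n|\le2\big(1-(2/3)^{n-1}\big)\qquad(n\ge2),$$
with strict inequality for $n\ge3$.

In (C.1), the coefficient of $y^n/n!$ vanishes for $n=0,1$. For $n\ge2$ it equals $p\,(d\sum_{j=0}^{n-2}d^j+c_n\nu^n)$. Under the decreasing weights $(2/3)^j$, the mean of $j\in\{0,\dots,n-2\}$ is at most $(n-2)/2$. The weighted arithmetic-geometric mean inequality therefore gives
$$d\sum_{j=0}^{n-2}d^j\ge2\big(1-(2/3)^{n-1}\big)\nu^n.$$
This proves (C.1).

By (B.1), a state with $u\ne0$ is thus strictly worse than $(0,|u|^2+\tau)$. Maximizing $2\sqrt{2\tau/\pi}-\tau$ gives $\tau=2/\pi$. Proposition 1 gives the statement about ground states.

**(b)** Suppose that an equilibrium has $\tau>0$. Put
$$g(x)=\frac{\Psi^*+|u|^2+\tau x^2-2\,\mathbb E|u\cdot Y+\sqrt\tau\,x|}{2\tau}.$$
Then $(g,G)$ is a normalized pair, and it satisfies the coefficient condition of Lemma 2 for every $n$. For $s$ close to $1$, take $\mu=\operatorname{law}(\sqrt s\,G)$ and $P(t)=e^{-(s-1)t^2/2}$. Letting $n\to\infty$ gives $\mathbb Eg(\sqrt s\,G)=0$ on an interval of $s$. This is impossible, since the function is analytic in $s>0$ and tends to infinity. Hence $\tau=0$.

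If only finitely many $u_k$ were positive, $S$ would have an atom at zero, contradicting (A.1). Finally, put $F_k(x)=\mathbb P(|S-u_kY_k|\le x)$. By symmetry,
$$\bar m_k=\mathbb E\big[\tanh(\varsigma|Y|/\rho)\,F_k(u_k|Y|)\big]>0.\tag{C.2}$$
∎

## Appendix D. Proof of Theorem 2

Fix an equilibrium. For $k\ge0$ put
$$H_k=\sum_{j\le k}u_jY_j,\qquad T_k=S-H_k,\qquad s_k^2=\sum_{j>k}u_j^2,$$
$$g_k(x)=\Psi^*+\sum_{j\le k}u_j^2+x^2-2\,\mathbb E|H_k+x|.$$
The number $\mathbb Eg_k(W)$ is the loss in $\Psi$ caused by replacing the tail $T_k$ with $W$. It is nonnegative for admissible $W$, and it vanishes for $W=T_k$.

Let $\Lambda_k$ be the least $\Lambda\ge0$ such that $g_k''\le\Lambda\,w(x/s_k)$. It measures the restoring force left after $k$ archetypes. Since $g_k''=2\,dx-4\operatorname{law}(H_k)$, we have $\Lambda_k\le2$. We shall show that $\Lambda_k$ controls $d^k/s_k$, and that it contracts from one scale to the next.

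**Step 1: the free neurons.** For any positive $\Lambda\ge\Lambda_k$,
$$g(x)=\frac{g_k(s_kx)}{\Lambda s_k^2},\qquad T=\frac{T_k}{s_k}\tag{D.1}$$
is a normalized pair. Since $\mathbb P(H_k=0)=d^k$, we have $\theta(x)\ge2d^k|x|/(\Lambda s_k)$. Lemma 1 gives
$$d^k/s_k\le C\Lambda_k.\tag{D.2}$$
In particular $\Lambda_k>0$, and from now on we take $\Lambda=\Lambda_k$ in (D.1).

For $l>k$, put $T'=(T_k-T_l)/s_k$ and $D=g''*\operatorname{law}(T')$. We have $g_l(s_kx)=\Lambda_ks_k^2\,\mathbb Eg(x+T')$. So $\Lambda_l/\Lambda_k$ is the least $\Lambda$ such that $D\le\Lambda\,w(xs_k/s_l)$. By (B.2),
$$D\le\mathbb Ew(x+T')\le(1-2\kappa/A)^{-1/2}\min\{w(x)^2,\,w(xs_k/s_l)\}.\tag{D.3}$$
Thus $\Lambda_l\le2\Lambda_k$ for all $l>k$.

**Step 2: a fixed gain at each scale.** *For large $A$ and small $\eta$,*
$$s_l\le\eta s_k\quad\Longrightarrow\quad\Lambda_l\le(1-c)\Lambda_k.\tag{D.4}$$

Take $\eta\le1/2$. Given the $\xi_j$, the variable $T'$ is Gaussian with variance $\rho B/\varsigma^2$, where
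$$B=s_k^{-2}\sum_{k<j\le l}u_j^2\xi_j^2.$$
We have $B\le1$ and $\mathbb EB\ge p/2$, so $\mathbb P(B\ge p/4)\ge p/4$. The conditional mean of $T'$ has second moment at most one. Hence $\operatorname{law}(T')\ge c\,dx$ on $[-2R,2R]$.

By Lemma 1, $\theta''*\operatorname{law}(T')\ge c_2\,dx$ on $[-R,R]$, with $c_2>0$ independent of $A$. Since $g''=w-\theta''$, on this interval
$$D\le(1-2\kappa/A)^{-1/2}e^{2R^2/A}-c_2\le1-c_2/2,$$
once $A$ is large. We fix such an $A$. For $|x|\ge R$ and small $\eta$, (D.3) gives $D\le2w(x)^2\le\frac12w(x/\eta)$. This proves (D.4).

**Step 3: an exponential gain at crowded scales.** *For small $\eta$ and every large multiple $n$ of $8$,*
$$s_l\le\eta s_k\ \text{ and }\ u_{k+1}^2\le s_k^2/n\quad\Longrightarrow\quad\Lambda_l\le e^{-cn}\Lambda_k.\tag{D.5}$$

For $|x|\ge\eta\sqrt n$, (D.3) gives $D\le2e^{-n/2A}\,w(x/\eta)$.

For $|x|\le\eta\sqrt n$, split $\operatorname{law}(T')=\nu_1+\nu_2$ according to whether $B\ge p/4$ or not. By Hoeffding's inequality, $\nu_2$ has mass at most $e^{-cn}$. Cauchy–Schwarz and (B.2) then give
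$$g''*\nu_2\le w*\nu_2\le Ce^{-cn}w(x)^2.$$

The measure $\nu_1$ is a finite mixture of Gaussians whose variances are bounded below. We have $(g''*\nu_1)(x)=\int g\,d\mu$, where $\hat\mu(t)=-t^2\cos(tx)\,\hat\nu_1(t)$. We check the hypotheses of Lemma 2 with
$$P(t)=-\frac{t^2\cos(tx)}{\phi_{T-T'}(t)}.$$

- On the disc, $|P|\le ne^{C\eta n}$, because $|x|\le\eta\sqrt n$ and $T-T'$ has variance at most $\eta^2$.
- For real $|t|\le t_0\sqrt n$, we have $|\hat\mu-P\phi_T|\le t^2|\hat\nu_2|\le ne^{-cn}$. For larger $|t|$, we have $|\hat\mu|\le t^2e^{-ct^2}$.
- The second derivative of each Gaussian density in $\nu_1$ is bounded by $C(1+z^2)$ times that density, where $z$ is the standardized variable. Cauchy–Schwarz and (B.2) give $\|\mu\|\le Ce^{Cx^2}\le Ce^{C\eta^2n}$.

The constant $c_0$ obtained in the second item does not depend on $\eta$. So Lemma 2 applies when $\eta$ is small, and gives $|(g''*\nu_1)(x)|\le e^{-\varepsilon n}$. This proves (D.5). We now fix $\eta$.

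**Step 4: iteration.** Let $k_0=0$, let $k_{i+1}$ be the least $l$ with $s_l\le\eta s_{k_i}$, and put $n_i=k_{i+1}-k_i$. We claim that
$$s_l\le\eta^2s_{k_i}\quad\Longrightarrow\quad\Lambda_l\le e^{-cn_i}\Lambda_{k_i}.\tag{D.6}$$
For bounded $n_i$ this is (D.4). For large $n_i$, take $k=k_i+\lfloor n_i/2\rfloor$. Then $s_k>\eta s_{k_i}$, and
$$u_{k+1}^2\le\frac{2s_{k_i}^2}{n_i}\le\frac{2s_k^2}{\eta^2n_i}.$$
So (D.5) and $\Lambda_k\le2\Lambda_{k_i}$ give (D.6).

Apply (D.6) with $l=k_{i+2}$ and multiply over $i$. By (D.4) the sequence $\Lambda_{k_i}$ decreases, so
$$\Lambda_{k_{i+1}}^2\le\Lambda_{k_{i+1}}\Lambda_{k_i}\le4e^{-ck_i}.$$
Put $z_l=d^l/s_l$. By (D.2), $z_{k_{i+1}}\le Ce^{-ck_i}$.

We also have $z_{k_{i+1}}\le Ce^{-cn_i}$. If $s_{k_{i+1}}\le\eta^2s_{k_i}$, this follows from (D.6) and (D.2). Otherwise $z_{k_{i+1}}\le\eta^{-2}d^{n_i}z_{k_i}\le Cd^{n_i}$.

The two bounds together give $z_{k_i}\le Ce^{-ck_i}$ for all $i$. For $k_i\le l<k_{i+1}$ we have $z_l\le\eta^{-1}d^{\,l-k_i}z_{k_i}$. Hence there is $\lambda_->d$ such that
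$$s_k\ge c\,\lambda_-^k\qquad\text{for all }k.\tag{D.7}$$

**Step 5: from tails to single amplitudes.** We show that $u_{k+1}^2\ge s_k^2/(8k^3)$ for large $k$. Suppose not, and put $n=8k^2$.

The function $\phi$ is analytic and tends to $d>0$, so it has finitely many real zeros. Hence $\psi(t)=\prod_{j\le k}\phi(u_jt/s_k)$ has at most $Ck$ positive zeros $t_i$, counted with multiplicity. Put
$$Q(t)=t^4\prod_i\frac{t^2-t_i^2}{1+t_i^2},\qquad\hat\mu(t)=Q(t)e^{-t^2/2},\qquad P=\frac{\hat\mu}{\phi_T}.$$

The polynomial $Q$ has degree at most $Ck$, and the moduli of its coefficients sum to one. The $m$-th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{m!}$, so $\|\mu\|\le e^{Ck\log k}$. On the disc, $|\log\phi_T(t)+t^2/2|\le Cn/k$, so $|P|\le e^{Ck\log k}$. For real $|t|\ge t_0\sqrt n$ we have $|\hat\mu|\le e^{-cn}$. Lemma 2 gives $|\int g\,d\mu|\le e^{-8\varepsilon k^2}$.

On the other hand, $\mu$ annihilates $1$ and $x^2$. The Fourier representation of $|x|$ used in (B.1) gives
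$$\int g\,d\mu=\frac4{\pi\Lambda_ks_k}\int_0^\infty\psi(t)\,Q(t)\,e^{-t^2/2}\,\frac{dt}{t^2}.$$
The integrand has constant sign, and $\Lambda_ks_k\le4$. Uniformly in $a\ge0$,
$$\int_1^2\log|\phi(at)|\,dt\ge-C,\qquad\int_1^2\log\frac{|t^2-a^2|}{1+a^2}\,dt\ge-C.$$
Jensen's inequality on $[1,2]$ therefore gives $|\int g\,d\mu|\ge e^{-Ck}$. This is a contradiction for large $k$. With (D.7), we conclude that $\liminf_ku_k^{1/k}\ge\lambda_-$.

**Step 6: marginal stability.** Condition on the first non-blank entry. This bounds the characteristic functions of $S$, and of every $S-u_kY_k$, by
$$C\sum_jd^je^{-cu_j^2t^2}.$$
The bound is integrable, since $\sum_jd^j/u_j<\infty$ by Step 5. So all these variables have bounded continuous densities. By dominated convergence, the density of $S-u_kY_k$ converges uniformly to $f$.

Stationarity of $\Psi$ in $u_k$ reads
$$u_k=\mathbb E[Y_k\operatorname{sgn}S]=\mathbb E\big[|Y|\,F_k(u_k|Y|)\big].$$
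Divide by $u_k$ and let $k\to\infty$. This gives $1=2f(0)\,\mathbb EY^2=2f(0)$. The same limit in (C.2) gives $\bar m_k/u_k\to\mathbb E[\xi Y]=\sqrt{p/(1+\rho)}$. ∎

## Appendix E. Proof of Theorem 3

Here constants depend only on $\rho$, and $d$ is small enough that $(d,\rho)$ is in the learning phase. We keep the notation $T_k$, $s_k$ of Appendix D. Let $\bar Y$ be $Y$ conditioned on $\xi\ne0$. For a summable sequence $x\ge0$, put
$$e(x)=\mathbb E\Big|\bar Y+\sum_{i\ge1}\sqrt{x_i}\,Y_i\Big|,\qquad b_i=2\,\partial_ie,\qquad a=e-\sum_ix_ib_i.$$
The characteristic function of $\bar Y$ is at most $e^{-ct^2}$ in modulus. The function $y\mapsto\phi(\sqrt y)$ has bounded derivatives on $[0,\infty)$. By the representation (B.1), all partial derivatives of $e$ of orders one, two and three are bounded by $C$.

Since $e$ is symmetric, it follows that
$$|b_n-b_m|+|\partial_i(b_n-b_m)|\le C|x_n-x_m|\qquad(i\ne n,m).\tag{E.1}$$
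At $x=0$, we have $a=a_0:=\mathbb E|\bar Y|$. Each $b_i$ equals twice the density of $\bar Y$ at zero, which is $p\chi a_0$.

Conditioning on the first non-blank entry gives
$$\mathbb E|S|=\sum_jp\,d^{j-1}u_j\,e(x^{(j)}),\qquad x_i^{(j)}=(u_{j+i}/u_j)^2.\tag{E.2}$$

**Step 1: an inequality at one scale.** Let $v$ be a nonnegative decreasing unit vector with $v_1^2=1-\delta^2$. We claim that, for small $d$,
$$\mathbb E|v\cdot Y|-\mathbb E|Y|\le-c_3\delta^2+d\delta.\tag{E.3}$$

For small $\delta$, condition on $\xi_1$ and expand $e$ at zero. The left side is at most
$$-\tfrac12pa_0(1-p\chi)\delta^2+C\delta^4+d\delta.$$
This proves (E.3) for $\delta\le\delta_0(\rho)$.

For $\delta\ge\delta_0$, first take $d=0$. Then
$$\sqrt{1+\rho}\;\mathbb E|v\cdot Y|=\mathbb E\,\Gamma\big((v\cdot\xi)^2\big),\qquad\Gamma(y)=\mathbb E|\sqrt y+\sqrt\rho\,Z|.$$
The function $\Gamma$ is strictly concave, since $\Gamma'(y)=\operatorname{erf}(\sqrt{y/2\rho})/(2\sqrt y)$ decreases. The variable $(v\cdot\xi)^2$ has mean one, variance at least $2\delta_0^2$ and bounded fourth moment. So the gap in Jensen's inequality is bounded below. Passing to $d>0$ changes both expectations in (E.3) by $O(\sqrt d)$, uniformly in $v$. This proves the claim.

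**Step 2: separation of scales.** Put $\delta_k=s_k/s_{k-1}$ and $L=\max(1,2/c_3)$. We prove $\delta_k\le Ld$ by induction.

Compare $u$ with $(u_1,\dots,u_{k-1},s_{k-1},0,\dots)$, which has the same norm. By (E.1), each term $j<k$ of (E.2) changes by at most $Cd^{j-1}s_k^2s_{k-1}^2/u_j^3$. The induction hypothesis gives $s_{k-1}/u_j\le2(Ld)^{k-j}$. The remaining terms differ by
$$d^{k-1}\big(\mathbb E|T_{k-1}|-s_{k-1}\mathbb E|Y|\big).$$
Divide by $d^{k-1}s_{k-1}$. Optimality of $u$ and (E.3) give
$$0\le-c_3\delta_k^2+d\delta_k+CL^3d^2\delta_k^2.$$
For small $d$, this yields $\delta_k\le Ld$.

**Step 3: convergence of the ratios.** Put $z_j=pd^{j-1}/u_j$ and $q_j=z_j/z_{j+1}=u_{j+1}/(du_j)$. By Step 2, $q_j\le Q:=2L$. Differentiating (E.2), stationarity in $u_k$ reads
$$1=z_k\,a(x^{(k)})+\sum_{j<k}z_j\,b_{k-j}(x^{(j)}).$$
Subtracting the equations for $k$ and $k+1$ gives
$$q_k=\frac{a(x^{(k+1)})}{(a-b_1)(x^{(k)})+\sum_{n=1}^{k-1}q_{k-n}\cdots q_{k-1}\,(b_n-b_{n+1})(x^{(k-n)})}=:\mathcal F_k(q),\tag{E.4}$$
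where $x_i^{(j)}=(d^iq_j\cdots q_{j+i-1})^2$.

Regard $\mathcal F_k$ as a function on $[0,Q]^{\mathbb N}$, and put $\omega=Q^3d^2$. We have $x_i^{(j)}\le(Qd)^{2i}$. The derivative $\partial x_i^{(j)}/\partial q_l$ is at most $2(Qd)^{2i}$ for $j\le l<j+i$, and is zero otherwise.

By (E.1), the $n$-th summand in (E.4) is $O(\omega^n)$. Its derivative in $q_l$ is

- zero for $l<k-n$;
- $O(\omega^n)$ for $k-n\le l<k$;
- $O(\omega^{n+l-k})$ for $l\ge k$.

The other terms of (E.4) depend only on the $q_l$ with $l\ge k$, and have derivatives $O(\omega^{\max(1,l-k)})$. Therefore
$$\mathcal F_k=\frac1{1-p\chi}+O(d^2),\qquad\Big|\frac{\partial\mathcal F_k}{\partial q_l}\Big|\le C\omega^{\max(1,|k-l|)}.$$

Moreover, $\mathcal F_{k+1}(q)$ differs from $\mathcal F_k(q_2,q_3,\dots)$ only through the summand $n=k$. So $\Delta_k=|q_{k+1}-q_k|$ satisfies
$$\Delta_k\le C\omega^k+C\sum_l\omega^{\max(1,|k-l|)}\Delta_l.$$
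Multiply by $\min(2^k,R)$ and take the supremum over $k$. For small $d$, the sum is absorbed in the left side. Letting $R\to\infty$ gives $\Delta_k\le C2^{-k}$.

Thus $u_{k+1}/u_k$ converges exponentially fast to some $\lambda=d/(1-p\chi)+O(d^3)$. Hence $u_k/\lambda^k$ has a positive limit. By Theorem 2, so does $\bar m_k/\lambda^k$.

**Step 4: the equation for $\lambda$.** Let $\phi_k$ be the characteristic function of $S-u_kY_k$. Stationarity in $u_k$ and the identity $2f(0)=1$ read
$$1=-\frac2\pi\int_0^\infty\frac{\phi'(u_kt)}{u_kt}\,\phi_k(t)\,dt,\qquad1=\frac2\pi\int_0^\infty\phi(u_kt)\,\phi_k(t)\,dt.$$
Subtracting and rescaling gives
$$\int_0^\infty\Big(\phi(t)+\frac{\phi'(t)}t\Big)\,\frac{\phi_k(t/u_k)}{d^{k-1}}\,dt=0.$$

The last factor converges pointwise to the product in (3.1). To dominate it, let constants now depend on the equilibrium. Among the factors $\phi(u_jt/u_k)$, at least $k+\log t/\log(1/\lambda)-C$ have argument $y\ge1$. Each of these is at most $d+e^{-cy^2}$ in modulus, and the arguments are geometrically spaced.

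So the last factor is $O(t^{-\alpha})$, where $\alpha=\log d/\log\lambda\in(1,3)$. The first factor is $O(\min(1,t^2))$. Dominated convergence gives (3.1). ∎

## Appendix F. Proof of Theorem 4

The condition $\phi>0$ means $\min_t e^{-\rho t^2/2}\cos t>-d/p$. It holds for $d\ge1/2$. It is open in $\rho$, and it holds at $\rho_*(d)$ by Appendix C.

Put $\ell=\log\phi$. Then
$$-C\min(1,t^2)\le\ell(t)\le-c\min(1,t^2),\qquad|\ell(t)-\log d|\le Ce^{-ct^2}.\tag{F.1}$$

**Step 1: merging two amplitudes.** Replace $a=u_k$ and $b=u_{k+1}$ by the single coefficient $\sqrt{a^2+b^2}$. This preserves the norm and multiplies $\phi_S$ by $e^{\Delta}$, where
$$\Delta(t)=\ell\big(\sqrt{a^2+b^2}\,t\big)-\ell(at)-\ell(bt).$$
The function $y\mapsto\ell(\sqrt y)$ is bounded and Lipschitz, so $|\Delta|\le C\min(1,b^2t^2)$. Its second derivative at zero is negative, because $\mathbb EY^4<3$. So there is a constant $t_1>0$ such that $\Delta\le-ca^2b^2t^4$ for $t\le t_1/a$.

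By optimality and (B.1), $\int_0^\infty(e^\Delta-1)\,\phi_S\,t^{-2}dt\ge0$. Since $\phi_S>0$, this gives
$$u_k^2u_{k+1}\int_0^{t_1/u_k}t^2\phi_S(t)\,dt\le C\sup_{t\ge t_1/u_k}\phi_S(t).\tag{F.2}$$

**Step 2: few amplitudes at each scale.** Let $\langle\cdot\rangle$ be the average over $\vartheta\in(0,1)$ with density $\varepsilon\vartheta^{\varepsilon-1}$. We claim that, for small $\varepsilon$,
$$\langle\ell(\vartheta y)\rangle\ge\sup_{z\ge y}\ell(z)\qquad(y>0),\tag{F.3}$$
with a gap at least $c$ for $y\in[t_1/2,t_1]$.

For $y\ge1$, (F.1) gives
$$\langle\ell(\vartheta y)\rangle-\log d\ge y^{-\varepsilon}\big(\log(1/d)-C\varepsilon\big)\ge\frac{\log(1/d)}{2y}.$$
This proves (F.3) for $y\ge y_1$, with $y_1\ge t_1$ independent of $\varepsilon$. For $y\le y_1$, compare $\langle\ell(\vartheta y)\rangle\ge-C\varepsilon y^2$ with the upper bound in (F.1). The claim follows.

Suppose that $n\ge2$ of the $u_j$ with $j\ge k$ lie in $[u_k/2,u_k]$, and put $T=t_1/u_k$. Summing (F.3) over $y=u_jT$ gives
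$$\sup_{t\ge T}\phi_S(t)\le e^{-cn}\exp\langle\log\phi_S(\vartheta T)\rangle.$$
Jensen's inequality gives
$$\int_0^Tt^2\phi_S\,dt=\frac{T^3}\varepsilon\big\langle\vartheta^{3-\varepsilon}\phi_S(\vartheta T)\big\rangle\ge cT^3\exp\langle\log\phi_S(\vartheta T)\rangle.$$
By (F.2), $n\le C$.

**Step 3: conclusion.** By Step 2 and (F.1),
$$\log\phi_S(t)=\#\{j:u_jt\ge1\}\,\log d+O(1).$$
The intervals $[t_1/2u_j,\,t_1/u_j]$ have bounded overlap, and $\phi_S\ge cd^j$ on the $j$-th of them. Also $\phi_S(t)\le Cd^k$ for $t\ge t_1/u_k$.

Put $y_j=d^j/u_j^3$. Then (F.2) gives $\sum_{j\le k}y_j\le Cy_{k+1}$. So the partial sums grow exponentially, and $y_k\ge c(1+c)^k$. Hence $u_k\le C\lambda_+^k$ with $\lambda_+<d^{1/3}$. Theorem 2 transfers the bound to $\bar m_k$. ∎
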